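# The Limit of Gradient Information in Bayesian Optimization: Worst-Case Regret Exponent 1/4 for Twice Differentiable, Aperiodic Stationary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian Optimization (BO) of a function $f:[0,1]^d\to\mathbb R$ drawn from a stationary Gaussian process $\mathcal{GP}(0,K)$, when each of $n$ queries returns a noisy value and a noisy gradient. For twice differentiable paths, Shekhar and Javidi (2021) obtained regret $\mathcal O(d(\log n)^2)$ outside an event of fixed probability, but only $\mathcal O(\sqrt{n\log n})$ in expectation, and they asked for lower bounds. We determine how far the expected regret can be lowered. Consider kernels that satisfy the aperiodicity condition $K(0)-K(z)\ge\kappa\|z\|^2$ and whose paths have expected $C^\nu$ norm at most $B$, where $2\le\nu\le4$, $B$ is large enough and $\kappa$ is small enough. In every fixed dimension, the optimal expected regret, in the worst case over these kernels, is $n^{(4-\nu)/(4+2\nu)}$ up to logarithmic factors. One algorithm, which knows neither $K$ nor $\nu$, attains this rate. For $\nu>2$ our hard kernels depend on $n$. For $\nu=2$ we construct a single kernel on which every algorithm has expected regret at least $n^{1/4-o(1)}$, even if only paths with a maximizer far from the boundary are counted.

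## 1 Introduction

An agent wishes to maximize $f\sim\mathcal{GP}(0,K)$ over $\mathcal X=[0,1]^d$ using adaptively chosen queries $x_1,\dots,x_n$. A Zeroth-Order-Oracle (ZOO) answers each query with a noisy value of $f$. A First-Order-Oracle (FOO) supplies a noisy gradient as well. With $x^*$ a maximizer of $f$, the agent's cumulative regret is

$$\mathcal R_n=\sum_{i=1}^n\big(f(x^*)-f(x_i)\big).\tag{1}$$

Shekhar and Javidi (2021) asked how much the gradient is worth. For stationary kernels with twice differentiable paths, their FOO algorithm has regret $\mathcal O(d(\log n)^2)$ for large $n$, apart from two exceptional sets of paths. The first, of probability $\delta_0$, includes the paths whose two best local maxima nearly tie. The second, of probability $\delta_1$, consists of the paths whose maximizer is near the boundary. Their bound in expectation is

$$\mathbb E[\mathcal R_n]=\mathcal O\big(d(\log n)^2+\delta_1\sqrt{n\log n}\big).\tag{2}$$

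For a fixed kernel $\delta_1$ is a constant, so (2) does not improve on the $\sqrt n$ rate associated with a ZOO. This leaves open whether gradients always reduce the expected regret polynomially, and whether they always make it polylogarithmic. For aperiodic kernels we show that the first is true and the second is false.

Sec. 1.1 summarizes the results, and Sec. 1.2 relates them to earlier work.

### 1.1 Overview of Results

Let $\mathcal K_\nu(B,\kappa)$ be the class of kernels described in the abstract and defined in Sec. 2.3. Put

$$a=a(\nu)=\frac{4-\nu}{4+2\nu},\qquad 2\le\nu\le4 .$$

Thus $a(2)=1/4$, $a(3)=1/10$ and $a(4)=0$.

- In Sec. 3 we prove algorithm-independent lower bounds. For large $B$, small $\kappa$ and each large $n$, some kernel in $\mathcal K_\nu(B,\kappa)$ forces expected regret $\Omega(n^a)$ (Theorem 1). For $\nu=2$, one kernel satisfying the assumptions of Shekhar and Javidi forces $n^{1/4-o(1)}$ for all large $n$ (Theorem 2). Both bounds come from paths with $x^*\in[1/4,3/4]^d$.
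- In Sec. 4 we give an algorithm with expected regret at most $n^a$, up to logarithmic factors, on all of $\mathcal K_\nu(B,\kappa)$ (Theorem 3). It needs no gap between local maxima, no lower bound on curvature and no condition on the location of $x^*$.
- The same theorems give the price of confidence. Regret $\delta^{-(\nu+2)/(2\nu-2)}\operatorname{polylog}n$ is achievable with probability $1-\delta$, and this power of $\delta$ is optimal over the class (Corollary 1).

The exponent arises as follows. Take two peaks at distance $r$, separated by a valley of depth $r^\nu$, whose heights differ by $\epsilon$. Comparing their values costs regret $1/\epsilon$. Integrating the gradient across the valley costs $r^{2+\nu}/\epsilon^2$, and guessing costs $n\epsilon$. All three costs equal $\sqrt n$ when $\epsilon=r^{2+\nu}=n^{-1/2}$. We show that the largest probability a kernel in the class can give to this configuration is about $\epsilon r^{\nu-4}$. Multiplying by $\sqrt n$ gives $n^a$.

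### 1.2 Background

**Bayesian Optimization.** Srinivas et al. (2012) bounded the regret of GP-UCB through the maximum information gain. With a ZOO, high-probability bounds of order $\sqrt n$ up to logarithms are now known for squared exponential and sufficiently smooth Matérn priors (Iwazaki, 2025). Grill et al. (2018) analyzed the optimization of a Brownian path by bounding the expected number of near-optimal points. We count near-optimal *pairs*, scale by scale.

**Lower Bounds.** Scarlett (2018) proved an $\Omega(\sqrt n)$ Bayesian lower bound for a ZOO in one dimension. Shekhar and Javidi state a $d$-dimensional version, which we do not use. The bounds of Scarlett et al. (2017) and Ma and Scarlett (2026) concern a ZOO and a worst-case function in a reproducing kernel Hilbert space (RKHS). For finitely many arms, Lai (1987) showed that near ties produce Bayesian regret of order $(\log n)^2$. Our lower bound also rests on near ties, between peaks whose separation shrinks with $n$.

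**BO algorithms using derivatives.** Wu et al. (2017) proved consistency and one-step optimality of a knowledge-gradient method with derivative observations. The best published bound on expected cumulative regret for general kernels with a FOO that we know of is (2). We know of no published matching lower bound.

Several of our tools are borrowed. Phased elimination is standard (Auer and Ortner, 2010), and hierarchical nets were used in BO by Contal et al. (2015). Querying points known to be suboptimal, for the information they carry, is a theme of Lattimore and Szepesvári (2017). Lemma 2 below is a local form of the winner-gap argument of Beier and Vöcking (2006), and Lemma 3 uses the idea of Wegner's (1981) eigenvalue estimate.

## 2 Preliminaries

We collect notation in Sec. 2.1, definitions in Sec. 2.2 and assumptions in Sec. 2.3.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[x,x']$ for a line segment. The gap of $x$ is $\Delta(x)=f(x^*)-f(x)$, and $x$ is *$\epsilon$-optimal* if $\Delta(x)\le\epsilon$. For $G\subset\{1,\dots,d\}$, $\mathbb R^G$ is the corresponding coordinate subspace. For a symmetric matrix $H$, $\lambda_G(H)$ is the largest eigenvalue of its principal submatrix on $G$. A set is *$r$-separated* if its points are at mutual distance at least $r$.

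Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on $d,\sigma,\nu,B,\kappa$. We write $u\lesssim v$ for $u\le C(\log n)^Cv$.

### 2.2 Definitions

**Definition 1 (FOO).** A query at $x$ returns $(f(x),\nabla f(x))$ plus an independent $N(0,\sigma^2I_{d+1})$ vector, where $\sigma>0$.

Algorithms may be randomized and may know $n$. In the lower bounds they may also know $K$. Probabilities and expectations include the draw of $f$.

**Definition 2 (Hölder norm).** With $k=\lceil\nu\rceil-1$, set

$$\|f\|_{C^\nu}=\max\Big\{\max_{0\le j\le k}\sup_{x\in\mathcal X}\|D^jf(x)\|,\ \sup_{x\ne y}\frac{\|D^kf(x)-D^kf(y)\|}{\|x-y\|^{\nu-k}}\Big\}.$$

### 2.3 Assumptions

**Assumption 1.** $K$ is a continuous stationary covariance on $\mathbb R^d$ with $K(0)\le1$.

**Assumption 2.** $\mathbb E\|f\|_{C^\nu}\le B$, where $\nu\in[2,4]$.

**Assumption 3.** $K(0)-K(z)\ge\kappa\|z\|^2$ for all $z\in[-1,1]^d$, where $\kappa>0$.

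The class $\mathcal K_\nu(B,\kappa)$ consists of the kernels satisfying all three. Assumption 3 makes $x^*$ almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

**Remark 1.** Shekhar and Javidi assume that $f$ and its first two derivatives are bounded with positive probability. By the Gaussian zero-one law and Fernique's theorem, this implies Assumption 2 with $\nu=2$ and some $B$.

Assumption 3 is additional. For a fixed kernel satisfying Assumptions 1 and 2, it holds for some $\kappa$ exactly when $K$ is *aperiodic*, meaning $K(z)<K(0)$ on $[-1,1]^d\setminus\{0\}$. Indeed, a null vector of $\nabla^2K(0)$ would make $K$ constant along a line, and otherwise Taylor's theorem and compactness give the bound. Every nonzero kernel with a spectral density is aperiodic.

**Claim 1.** *Let $K\in\mathcal K_\nu(B,\kappa)$ and $\Lambda=\operatorname{Cov}(\nabla f(y))=-\nabla^2K(0)$.*

1. *$\mathbb P(\|f\|_{C^\nu}>u)\le Ce^{-cu^2}$ for all $u>0$.*
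2. *The derivatives of $K$ up to order four are bounded by $C$, and $\Lambda\succeq2\kappa I_d$.*
3. *If $\nu>2$, then $\nabla^2f(y)$ is independent of $\nabla f(y)$, and $\mathbb E[f(y)\nabla^2f(y)]=-\Lambda$.*

*Proof.* Part 1 is Gaussian concentration for a norm of mean at most $B$. It implies that the increments of $f$ and $\nabla f$ have second moment at most $C\|x-y\|^2$. By Fatou's lemma, the spectral measure of $K$ has fourth moment at most $C$, which bounds the derivatives of $K$. Letting $z\to0$ in Assumption 3 bounds $\Lambda$ from below. Part 3 follows by differentiating $K$, whose third derivatives vanish at $0$ because $K$ is even. □

## 3 Lower Bound on Regret with FOO

We start in one dimension, with a prior made of a slow wave, a fast wave and a remainder. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[1,30]$ and vanishes outside $(0,31)$.

**Proposition 1.** *Given $\sigma,p>0$, there are $c,C>0$ depending only on them for which the following holds. Let $0<r\le c$, $0<t\le1$ and $\ell\ge1$, and put $A=tr^2$ and $\epsilon=tr^4$. On $[0,1]$ let*

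$$f(x)=\xi_1\cos x+\xi_2\sin x+\frac A\ell\Big(\xi_3\cos\frac xr+\xi_4\sin\frac xr\Big)+g(x),\tag{3}$$

*where the $\xi_i$ are independent standard normal variables and $g$ is an independent centered Gaussian process with $C^1$ paths. Suppose that:*

- *(H1) for every $x_0\in[1/3,2/3]$, the function $\epsilon\psi((\cdot-x_0)/r)$ has norm at most $1$ in the RKHS of $g$;*
- *(H2) with probability at least $p$, there is a twice continuously differentiable $g_1$ with $\|g_1'\|_\infty,\|g_1''\|_\infty\le t$ and $\|g-g_1\|_\infty<A$.*

*Then for all $n\ge\epsilon^{-2}$, every FOO algorithm satisfies*

$$\mathbb P\Big(\mathcal R_n\ge\frac1{2\epsilon},\ x^*\in[\tfrac14,\tfrac34]\Big)\ge c\,e^{-C\ell^2}\,t^2r^2 .$$

Two choices of the parameters give our lower bounds. Let $\mathcal I$ be the event $x^*\in[1/4,3/4]^d$.

**Theorem 1.** *There are $B_0,\kappa_0>0$, depending only on $d$, with the following property. Let $\nu\in[2,4]$, $B\ge B_0$ and $\kappa\le\kappa_0$. For every $T\ge C$ there is $K\in\mathcal K_\nu(B,\kappa)$ such that, for all $n\ge CT^2$, every FOO algorithm satisfies*

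$$\mathbb P(\mathcal R_n\ge T,\ \mathcal I)\ge c\,T^{2a-1}.$$

*In particular, for each large $n$ some kernel in the class forces $\mathbb E[\mathcal R_n\mathbb 1_{\mathcal I}]\ge c\,n^a$.*

**Theorem 2.** *For every $d$ there is one aperiodic stationary kernel, with $K(0)\le1$ and twice continuously differentiable paths, for which every FOO algorithm satisfies*

$$\mathbb E[\mathcal R_n\mathbb 1_{\mathcal I}]\ge n^{1/4}e^{-C(\log n)^{4/5}}\quad\text{for all large }n,$$

$$\mathbb P(\mathcal R_n\ge T,\ \mathcal I)\ge T^{-1/2}e^{-C(\log T)^{4/5}}\quad\text{for all large }T\text{ and all }n\ge T^3 .$$

*This kernel satisfies Assumptions 1–3 of Shekhar and Javidi (2021).*

**Remark 2.** Theorem 2 is consistent with polylogarithmic regret outside an event of fixed probability. However, (2) attributes the polynomial part of the expected regret to the boundary alone. Theorem 2 shows that interior near ties also contribute polynomially.

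*Proof Outline of Prop. 1:*

1. When the slow wave has curvature of order $t$ at its top, the fast wave cuts a valley of width about $r$ and depth about $A$ through that top.
2. Tilting the slow wave moves the maximum from one side of the valley to the other. An interval of tilts therefore leaves the two sides within $\epsilon$ of each other.
3. The remainder $g$ decides the winner through the plateau $\psi$. The gradient reveals this only where $\psi'\ne0$, and each query there costs at least $A$.

The full proofs are in Appendix A.

## 4 Matching Upper Bound on Regret with FOO

### 4.1 Algorithm with FOO access

**Outline of Algorithm 1.** The algorithm keeps a set of plausible maximizers and links a net of this set by a tree of logarithmic depth. It estimates the increment of $f$ along each edge, either from values at the endpoints or from gradients along the edge. Earlier eliminations tell it how deep the valley under an edge is, so it can choose the cheaper method. It stops learning once a phase would cost more than it could save.

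> **Algorithm 1: TreeFOO.**
>
> **Input:** $n\ge3$. Set $M=\log n$, $\tau=M^6$ and $S_0=\mathcal X$.
>
> For $l=0,1,\dots$, until the budget is spent, put $\epsilon=\epsilon_l=2^{1-l}M$ and do the following.
>
> 1. **Tree.** Let $h=\sqrt{\epsilon/(32M)}$ and $r_j=2^jh$, and let $J$ be the first index with $r_J>\sqrt d$. Choose a maximal $r_0$-separated set $N_0\subset S_l$, and maximal $r_{j+1}$-separated sets $N_{j+1}\subset N_j$ for $j<J$. Join each $x\in N_j\setminus N_{j+1}$ to a nearest $x'\in N_{j+1}$. This edge has *scale* $r_j$ and length in $[r_j,2r_j)$. The single point of $N_J$ is the root.
> 2. **Prices.** With $U(x)=\min\{\epsilon_i:i\le l,\ x\in S_i\}$, set
> $$p(x,x')=\min\Big\{\frac1\epsilon,\ \frac{\|x-x'\|^2}{\epsilon^2}\max_{[x,x']}U\Big\},\qquad\Gamma_l=|N_0|+\sum_{\text{edges}}p(x,x').$$
> 3. **Commit.** If $\Gamma_l>n\epsilon$, spend all remaining queries at one point of $S_l$.
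> 4. **Edges.** Estimate $f(x)-f(x')$ for each edge. If $p(x,x')=1/\epsilon$, average $\lceil\tau/\epsilon^2\rceil$ values at each endpoint. Otherwise query $\lceil\tau\|x-x'\|^2/\epsilon^2\rceil$ independent uniform points of $[x,x']$, and average the inner products of the observed gradients with $x-x'$. For $y\in N_0$, let $\hat m_y$ be the sum of the estimates on the path from $y$ to the root.
> 5. **Gradients.** At each $y\in N_0$, average $\lceil\tau/\epsilon\rceil$ observed gradients to obtain $\hat g_y$.
> 6. **Eliminate.** For $x\in S_l$ let $\hat f(x)=\max\{\hat m_y+\langle\hat g_y,x-y\rangle:y\in N_0,\ \|x-y\|\le h\}$. Set $S_{l+1}=\{x\in S_l:\hat f(x)\ge\max_{S_l}\hat f-\epsilon/4\}$.

The function $\hat f$ is upper semicontinuous, so each $S_l$ is compact and nonempty. All choices are made by a fixed measurable rule.

### 4.2 Regret Bound for TreeFOO

**Theorem 3.** *Let $\nu\in[2,4]$ and $K\in\mathcal K_\nu(B,\kappa)$. For all $n\ge3$ and $T\in[1,\infty]$, TreeFOO satisfies*

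$$\mathbb E\big[\min\{\mathcal R_n,T\}\big]\le C(\log n)^C\min\{\sqrt n,T\}^{2a}.\tag{4}$$

*In particular, $\mathbb E[\mathcal R_n]\le C(\log n)^Cn^a$.*

Markov's inequality turns (4) into $\mathbb P(\mathcal R_n\ge T)\lesssim T^{2a-1}$. Since $1/(1-2a)=(\nu+2)/(2\nu-2)$, we obtain the following.

**Corollary 1.** *Under the hypotheses of Theorem 3, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R_n\le C(\log n)^C\,\delta^{-(\nu+2)/(2\nu-2)}.$$

*If $B\ge B_0$ and $\kappa\le\kappa_0$, no algorithm achieves a smaller power of $1/\delta$ uniformly over $n$, $\delta$ and the class.*

The last statement follows from Theorem 1 with $n$ of order $T^2$.

**Remark 3.** By Remark 1, every aperiodic kernel covered by Shekhar and Javidi has optimal expected regret at most $n^{1/4}\operatorname{polylog}n$. By Theorem 2, one of them has optimal expected regret $n^{1/4+o(1)}$. For aperiodic kernels with $C^4$ paths, Theorem 3 gives polylogarithmic expected regret. Our constants, including the power of $\log n$, depend on $d$.

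### 4.3 Proof Outline for Theorem 3

We state four lemmas, proved in Appendix B, and deduce the theorem from them. We may assume $n\ge C$, since $\mathbb E\mathcal R_n\le2nB$. Let $\Omega_0=\{\|f\|_{C^\nu}\le M\}$.

**Lemma 1.** *There is an event $\Omega\subset\Omega_0$ with $\mathbb P(\Omega^c)\le Cn^{-2}$ on which $\Delta\le U\le\epsilon_l+8\Delta$ in every phase $l$, and*

$$\mathcal R_n\le4\tau\sum_l\min\{\Gamma_l,n\epsilon_l\}.$$

*The sum is over the phases that are started. There are $\mathcal O(\log n)$ of them, each with $\mathcal O(\log n)$ scales.*

The next two lemmas contain the probabilistic input. A near tie confines one coordinate of the gradient to a short interval, and the Hessian is rarely almost flat in its top direction.

**Lemma 2.** *There is a constant $r_*\in(0,1/40]$ such that the following hold for all $\epsilon>0$.*

*(a) The probability that two $\epsilon$-optimal points are at distance at least $r_*$ is at most $C\epsilon$.*

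*(b) Fix $y\in\mathcal X$, a nonempty $G\subset\{1,\dots,d\}$, $r<r_*$ and $b>0$. Let $E$ be the event that both of the following hold:*

- *$|\partial_if(y)|\le b$ for every $i\in G$;*
- *two $\epsilon$-optimal points within $10r$ of $y$ differ by at least $r/(2\sqrt d)$ in some coordinate $i\in G$.*

*Then $\mathbb P(E\cap\mathcal H)\le C(\epsilon/r)\,b^{|G|-1}\,\mathbb P(\mathcal H)$, where $\mathcal H$ is either the sure event or, if $\nu>2$, any event determined by $\nabla^2f(y)$.*

**Lemma 3.** *If $\nu>2$, then $\mathbb P(|\lambda_G(\nabla^2f(y))|\le t)\le Ct$ for every $y\in\mathcal X$, nonempty $G$ and $t>0$.*

To count edges, let $Z_r$ be the grid in $\mathcal X$ with spacing $1/\lceil\sqrt d/r\rceil$. A *pair at* $z\in Z_r$ consists of $\epsilon$-optimal points $x,x'$ with $\|x-z\|\le r$ and $r\le\|x-x'\|\le2r$. We call $z$ *occupied* if it has a pair, and then set

$$W_z=\epsilon+\sup_{\text{pairs at }z}\ \max_{[x,x']}\Delta .$$

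**Lemma 4.** *Let $0<\epsilon\le2M$ and $\sqrt{\epsilon/(32M)}\le r\le\sqrt d$. On $\Omega_0$ the occupied points of $Z_r$ split into three groups, as follows. Sizes are counted as zero outside $\Omega_0$.*

| Group | Depth | Expected size |
|---|---|---|
| 1 | $W_z\lesssim\epsilon$ | $\lesssim\epsilon r^{-2}$ |
| 2 | arbitrary | $\lesssim\epsilon$ |
| 3 | $W_z\lesssim r^\nu$ | $\lesssim\epsilon r^{\nu-4}$ |

*Proof of Theorem 3.* Fix a phase and work on $\Omega$. Each edge of scale $r$ is a pair at some $z\in Z_r$. Each $z$ receives at most $C$ edges, because their endpoints $x$ are distinct and $r$-separated. Also, $|N_0|$ exceeds the number of edges by one, and $1\lesssim\min\{1/\epsilon,r^2/\epsilon\}$. Hence

$$\Gamma_l\lesssim1+\sum_r\ \sum_{z\in Z_r\text{ occupied}}\min\Big\{\frac1\epsilon,\frac{r^2W_z}{\epsilon^2}\Big\}.$$

To bound $\min\{\Gamma_l,n\epsilon,T\}$, truncate each summand at $\min\{n\epsilon,T\}$. By Lemma 4, groups 1 and 2 contribute $\lesssim1$ per scale in expectation. Put $m=\min\{\sqrt n,T\}$. Up to logarithmic factors, group 3 contributes at most

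$$r^{\nu-4}\min\Big\{1,\frac{r^{2+\nu}}\epsilon,n\epsilon^2,T\epsilon\Big\}\le r^{\nu-4}\min\Big\{1,\frac{r^{2+\nu}}\epsilon,m\epsilon\Big\}\le r^{\nu-4}\Big(\frac{r^{2+\nu}}\epsilon\Big)^{2a}(m\epsilon)^{2a}=m^{2a}.$$

The second inequality bounds a minimum by the geometric mean with weights $1-4a,\,2a,\,2a$.

Summing over scales and phases, Lemma 1 gives $\mathbb E[\min\{\mathcal R_n,T\}\mathbb 1_\Omega]\lesssim m^{2a}$. Finally, $\mathcal R_n\le2n\|f\|_{C^\nu}$, so $\mathbb E[\mathcal R_n\mathbb 1_{\Omega^c}]\le C$ by the Cauchy–Schwarz inequality and Claim 1. □

## 5 Conclusion and Future Work

Over the classes $\mathcal K_\nu(B,\kappa)$, with $2\le\nu\le4$, $B$ large and $\kappa$ small, the worst-case Bayesian regret exponent with noisy gradients is $(4-\nu)/(4+2\nu)$ in every dimension. For aperiodic kernels under the smoothness assumption of Shekhar and Javidi, the exponent $1/2$ in (2) can be lowered to $1/4$ and no further.

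Several questions remain. *First*, for $2<\nu<4$ our hard kernels depend on $n$, and we have not determined the largest exponent that a single kernel can have. *Second*, we have not optimized the logarithmic factors or the dependence on $d$. *Finally*, TreeFOO is designed for analysis, and it would be useful to know whether a standard acquisition rule attains the same rates.

## A Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

Fix $x_0\in[1/3,2/3]$, and write $s=x-x_0$ and $y=s/r$. By (H1), the covariance of $g$ dominates the rank-one covariance generated by $\epsilon\psi(y)$. We may therefore write $g=g^\perp+\zeta\epsilon\psi(y)$, with $\zeta$ standard normal and independent of $g^\perp$. Rotating the coefficients in (3) gives $f=f^\perp+\zeta\epsilon\psi(y)$, where

$$f^\perp=\alpha\cos s+\beta\sin s+\frac A\ell(-\rho\cos y+\rho'\sin y)+g^\perp$$

and $\alpha,\beta,\rho,\rho'$ are independent standard normal variables.

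**Step 1: a valley.** Consider the event on which

$$\alpha\in[6t,8t],\qquad\rho\in[100\ell,100\ell+1],\qquad|\rho'|\le1,$$

and $\|g^\perp-g_1\|_\infty<2A$ for some $g_1$ with the derivative bounds in (H2). The last condition has probability at least $p-\mathbb P(|\zeta|>r^{-2})\ge p/2$. So the event has probability at least $cte^{-C\ell^2}$, and it does not involve $\beta$ or $\zeta$.

On this event fix such a $g_1$, and put $b=(\beta+g_1'(x_0))/(tr)$. Then

$$F(y):=\frac{f^\perp(x_0+ry)-\alpha-g_1(x_0)}A=-100\cos y-q(y)+b\,\frac{\sin ry}r+e(y),$$

where $|e|\le4$ and

$$Aq(y)=\alpha(1-\cos s)-\big[g_1(x_0+s)-g_1(x_0)-g_1'(x_0)\sin s\big].$$

Since $|s|\le2/3$, the first term lies in $[2ts^2,4ts^2]$ and the bracket has absolute value at most $ts^2$. Thus $y^2\le q(y)\le5y^2$.

Suppose $|b|\le20$. Then $F(\pm\pi)\ge100-5\pi^2-20\pi-4>-17$. For $|y|\le1$ we have $F\le-54+20+4$. For $|y|\ge30$ we have $F\le104-y^2+20|y|\le-196$. Hence

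$$F(\pm\pi)>-17,\qquad F\le-30\ \text{ on }\ V:=\{|y|\le1\}\cup\{|y|\ge30\}.\tag{5}$$

**Step 2: a near tie.** Let $D(b)=\max_{y\ge0}F-\max_{y\le0}F$. By (5) both maxima are attained in $|y|\le30$, so $D$ is $60$-Lipschitz on $[-20,20]$.

For small $r$ we have $\sin(r\pi)/r\ge3$. At $b=20$ this gives $F(\pi)\ge100-5\pi^2+60-4>106$, whereas $F\le104$ for $y\le0$. So $D(20)>2$, and in the same way $D(-20)<-2$.

It follows that $|D|\le r^2$ on an interval of values of $b$ of length at least $r^2/60$. The corresponding interval of values of $\beta$ has length at least $tr^3/60$ and lies in $[-2,2]$.

Let $m_+$ and $m_-$ be the maxima of $f^\perp$ to the right and to the left of $x_0$. We have shown that, with probability at least $ce^{-C\ell^2}t^2r^3$,

$$|m_+-m_-|\le\epsilon,\qquad f^\perp\le\min\{m_+,m_-\}-13A\ \text{ on }V.\tag{6}$$

**Step 3: resolving the tie is expensive.** Fix $f^\perp$ satisfying (6) and $u\in[2,3]$, and let $f_\pm=f^\perp\pm u\epsilon\psi(y)$. Since $\epsilon=r^2A$, (6) implies the following.

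- Both functions have all their maximizers within $30r$ of $x_0$.
- Under $f_+$, every query $x\le x_0$ costs at least $\epsilon$.
- Under $f_-$, every query $x>x_0$ costs at least $\epsilon$, and every query in $V$ costs at least $A$.

Put $n_0=\lceil\epsilon^{-2}\rceil\le n$ and $T=1/(2\epsilon)$. Run the algorithm for $n_0$ rounds, but halt it just before any query that would bring its cumulative regret *with respect to $f_-$* to $T$ or more. Let $P_\pm$ be the laws of the halted transcript under $f_\pm$, and let $\mathcal E$ be the event that no halt occurs.

On $\mathcal E^c$, the original algorithm has regret at least $T$ with respect to $f_-$. On $\mathcal E$, fewer than $T/\epsilon\le n_0/2$ of the first $n_0$ queries lie to the right of $x_0$. So on $\mathcal E$ the regret with respect to $f_+$ is at least $T$.

The values of $f_+$ and $f_-$ differ by at most $6\epsilon$. Their derivatives agree outside $V$ and differ by at most $C\epsilon/r$ on $V$. The halted run makes at most $T/A$ queries in $V$. The chain rule for divergence therefore gives

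$$\mathrm{KL}(P_-\|P_+)\le\frac C{\sigma^2}\Big(n_0\epsilon^2+\frac TA\cdot\frac{\epsilon^2}{r^2}\Big)\le C .$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P_-(\mathcal E^c)+P_+(\mathcal E)\ge\frac12e^{-\mathrm{KL}(P_-\|P_+)}$. Integrate this over $u\in[2,3]$, using the symmetry of $\zeta$, and then over $f^\perp$. This yields

$$\mathbb P\big(\mathcal R_n\ge T,\ |x^*-x_0|\le30r\big)\ge ce^{-C\ell^2}t^2r^3 .$$

**Step 4: summing over locations.** Choose at least $c/r$ points $x_0\in[1/3,2/3]$ spaced $100r$ apart. The corresponding events are disjoint, and for small $r$ each implies $x^*\in[1/4,3/4]$. Adding their probabilities proves the proposition. □

### A.2 Passing to $d$ dimensions

Let $f_1$ be a stationary process of the form (3) with variance at most $3$. Let $f_2,\dots,f_d$ be independent copies of $\xi\cos x+\xi'\sin x$, with $\xi,\xi'$ independent standard normal variables. With $c_0=(d+2)^{-1/2}$, set

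$$f(x)=c_0\sum_{i=1}^df_i(x_i).$$

Then $K(0)\le1$, and on $[-1,1]^d$

$$K(0)-K(z)\ge c_0^2\sum_i(1-\cos z_i)\ge c_0^2\|z\|^2/3 .$$

So Assumption 3 holds with $\kappa_0=c_0^2/3$.

With probability at least $(4\pi)^{1-d}$, the maximizers of $f_2,\dots,f_d$ all lie in $[1/4,3/4]$. Given these functions, an algorithm for $f$ can be simulated using a FOO for $f_1$ with noise level $\sigma/c_0$. Its regret is at least $c_0$ times the regret of the simulation on $f_1$. Proposition 1 thus gives, for $n\ge\epsilon^{-2}$,

$$\mathbb P\Big(\mathcal R_n\ge\frac{c_0}{2\epsilon},\ \mathcal I\Big)\ge ce^{-C\ell^2}t^2r^2.\tag{7}$$

We will use a standard fact about Matérn processes. A stationary Gaussian process on $\mathbb R$ with spectral density proportional to $(1+\omega^2)^{-k-1}$ has $k$ times continuously differentiable paths, and its RKHS is the Sobolev space $H^{k+1}(\mathbb R)$.

### A.3 Proof of Theorem 1

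Take $t=r^{\nu-2}$ and $\ell=1$, so that $A=r^\nu$ and $\epsilon=r^{\nu+2}$. Let $g_0$ be the Matérn process with $k=4$, scaled so that $\psi$ has RKHS norm at most $1$. Put $g(x)=\epsilon g_0(x/r)$. Then (H1) holds by scaling and translation.

Let $Y$ be the largest absolute value of $g_0$ and its first four derivatives on $[0,1/r]$. Stationarity gives $\mathbb EY\le C/r$. Hence $\mathbb E\|g\|_\infty\le CrA$, and for small $r$, (H2) holds with $g_1=0$ and $p=1/2$.

We also have $\mathbb E\|g\|_{C^\nu}\le2\epsilon r^{-\nu}\mathbb EY\le Cr$. The functions $r^\nu\cos(x/r)$ and $r^\nu\sin(x/r)$ have $C^\nu$ norm at most $2$. For small $r$ the variance of $f_1$ is at most $3$. So the kernel built in Sec. A.2 lies in $\mathcal K_\nu(B_0,\kappa_0)$, with $B_0$ depending only on $d$.

Choose $r$ so that $T=c_0/(2\epsilon)$. Since $t^2r^2=r^{2\nu-2}=\epsilon^{1-2a}$, (7) is the stated tail bound. Taking $T=c\sqrt n$ gives the bound in expectation. □

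### A.4 Proof of Theorem 2

Let $g_0$ be the Matérn process with $k=2$ and unit variance. Put $r_j=2^{-j^5}$ and, with independent standard normal coefficients,

$$f_1(x)=\xi_1\cos x+\xi_2\sin x+g_0(x)+\sum_{j\ge1}\frac{r_j^2}{j^2}\Big(\eta_j\cos\frac x{r_j}+\eta_j'\sin\frac x{r_j}\Big).$$

This process is stationary and has variance at most $3$. The series and its first two derivatives converge uniformly, almost surely.

For a large integer $m$, write $f_1$ in the form (3) with $r=r_m$, $t=1$ and $\ell=m^2$. Here $g$ is $g_0$ plus all terms with $j\ne m$, and $\epsilon=r_m^4$.

Adding an independent process does not increase RKHS norms. Since $\|\epsilon\psi(\cdot/r)\|_{H^3}\le Cr^{4-5/2}$, (H1) holds for large $m$.

For (H2) take $g_1=g$, and consider the event

$$\|g_0'\|_\infty+\|g_0''\|_\infty+\sum_jj^{-2}(|\eta_j|+|\eta_j'|)\le1,$$

where the norms are over $[0,1]$. This event does not depend on $m$. It has positive probability, because a centered Gaussian measure on a separable Banach space gives positive mass to every ball about $0$. So (H2) holds with a fixed $p$.

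By (7), for all large $m$ and all $n\ge r_m^{-8}$,

$$\mathbb P\big(\mathcal R_n\ge c_0r_m^{-4}/2,\ \mathcal I\big)\ge ce^{-Cm^4}r_m^2 .$$

Note that $r_m/r_{m+1}\le e^{Cm^4}$. The first claim follows by taking the largest $m$ with $r_m^{-8}\le n$, for which $m\le C(\log n)^{1/5}$. The second follows by taking the smallest $m$ with $c_0r_m^{-4}/2\ge T$, for which $m\le C(\log T)^{1/5}$ and $r_m^{-8}=T^{2+o(1)}\le T^3$.

It remains to check the assumptions of Shekhar and Javidi. Stationarity, bounded derivatives and $\mathbb P(\mathcal I)>0$ have been shown. Bulinskaya's lemma says that a $C^1$ process with uniformly bounded marginal densities almost surely has no double zero (see Azaïs and Wschebor, 2009). Applied to each $f_i'$, it shows that $f$ has finitely many local maxima. As $x^*$ is unique, its value almost surely exceeds that of every other local maximum by a positive gap. □

## B Details of Proof of Theorem 3

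### B.1 Proof of Lemma 1

Since $\Gamma_l\ge1$, the algorithm commits no later than the first phase with $\epsilon_l<1/n$. So there are $\mathcal O(\log n)$ phases, and $J\le C\log n$ in each. Claim 1 gives $\mathbb P(\Omega_0^c)\le Cn^{-2}$.

Fix $f\in\Omega_0$. Then $|f|\le M$, $\|\nabla f\|\le M$, and $\nabla f$ is $M$-Lipschitz. Given the past, each edge estimate is unbiased and sub-Gaussian with variance proxy at most $C(M^2+\sigma^2)\epsilon^2/\tau$. For the gradient method this uses the fundamental theorem of calculus and Hoeffding's lemma.

The error of an edge estimate therefore exceeds $\epsilon/(32J)$ with probability at most $Ce^{-c(\log n)^2}$. The same bound holds for the event $\|\hat g_y-\nabla f(y)\|>\sqrt\epsilon/64$. The number of estimates is polynomial in $n$. Let $\Omega$ be the part of $\Omega_0$ on which none of these errors occurs, so that $\mathbb P(\Omega^c)\le Cn^{-2}$.

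Every path to the root has at most $J$ edges. So on $\Omega$, for all $x\in S_l$,

$$\big|\hat f(x)-f(x)+f(\text{root})\big|\le\frac\epsilon{32}+\frac{h\sqrt\epsilon}{64}+\frac{Mh^2}2\le\frac\epsilon{16}.$$

We claim that

$$\{\Delta\le\epsilon_l/4\}\subset S_l\subset\{\Delta\le\epsilon_l\}.$$

This holds for $l=0$. If it holds for $l$, then Step 6 keeps every point with $\Delta\le\epsilon_l/8$ and keeps only points with $\Delta\le3\epsilon_l/8$. So it holds for $l+1$.

The right inclusion gives $\Delta\le U$. The left one shows that a point of $S_i\setminus S_{i+1}$ has $\Delta>\epsilon_i/8$, so $U\le\epsilon_l+8\Delta$.

For $n\ge C$, every quantity rounded up in Steps 4 and 5 is at least $1$, so rounding at most doubles it. A phase that does not commit therefore costs at most $4\tau\Gamma_l$, and it has $\Gamma_l\le n\epsilon_l$. A phase that commits costs at most $n\epsilon_l<\Gamma_l$. □

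### B.2 Proof of Lemma 2

We use the following observation. Let $Q,Q'$ be compact sets, and let $\phi$ be continuous with $\min_Q\phi-\max_{Q'}\phi\ge\gamma>0$. For any continuous $F$, the function

$$v\mapsto\max_Q(F+v\phi)-\max_{Q'}(F+v\phi)$$

increases at rate at least $\gamma$. Hence both sets can contain $\epsilon$-optimal points of $F+v\phi$ only for $v$ in an interval of length $2\epsilon/\gamma$.

**(b)** Put $v=\nabla f(y)$. Gaussian regression gives $f=f^\perp+\langle v,\Phi\rangle$, where by Claim 1

$$\Phi(x)=\Lambda^{-1}\nabla K(y-x)=x-y+\mathcal O(\|x-y\|^3).$$

The vector $v$ is independent of $f^\perp$, and for $\nu>2$ it is independent of the pair $(f^\perp,\nabla^2f(y))$.

Cover the points of $\mathcal X$ within $10r$ of $y$ by $C$ compact subsets of diameter at most $r/(8\sqrt d)$. On $E$, two of these sets, $Q$ and $Q'$, contain $\epsilon$-optimal points and satisfy $\min_Qx_i-\max_{Q'}x_i\ge r/(4\sqrt d)$ for some $i\in G$. There are at most $C$ choices of $(Q,Q',i)$.

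If $r_*$ is small enough, the observation applies with $\phi=\Phi_i$ and $\gamma=r/(8\sqrt d)$. So given $f^\perp$ and the other coordinates of $v$, the coordinate $v_i$ is confined to an interval of length $C\epsilon/r$. The remaining coordinates in $G$ lie in $[-b,b]$.

Since $\Lambda\succeq2\kappa I_d$, the conditional density of $(v_j)_{j\in G}$ given the other coordinates is at most $C$. Fubini's theorem gives the bound.

**(a)** Cover $\mathcal X$ by $C$ compact sets of diameter at most $\varrho\le r_*/4$. Suppose that $Q$ and $Q'$ contain two points at distance at least $r_*$, and fix $y\in Q$. Write $f=f^\perp+\zeta\phi$, with $\zeta=f(y)/\sqrt{K(0)}$ standard normal and independent of $f^\perp$, and $\phi=K(\cdot-y)/\sqrt{K(0)}$.

Assumption 3 and Claim 1 give

$$\min_QK(\cdot-y)-\max_{Q'}K(\cdot-y)\ge\kappa r_*^2/4-C\varrho^2,$$

which is at least $c$ for a small constant $\varrho$. As $K(0)\le1$, the observation confines $\zeta$ to an interval of length $C\epsilon$. A union bound over $(Q,Q')$ completes the proof. □

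### B.3 Proof of Lemma 3

Let $\zeta=f(y)/\sqrt{K(0)}$. By Claim 1, $\nabla^2f(y)=H^\perp-\zeta\Lambda/\sqrt{K(0)}$ with $H^\perp$ independent of $\zeta$. Given $H^\perp$, the eigenvalue $\lambda_G$ decreases in $\zeta$ at rate at least $2\kappa$. So $|\lambda_G|\le t$ confines $\zeta$ to an interval of length $t/\kappa$. □

### B.4 Proof of Lemma 4

If $r\ge r_*$, then $|Z_r|\le C$, and by Lemma 2(a) all occupied points can go in group 2. From now on assume $r<r_*$ and work on $\Omega_0$. Recall that $\epsilon\le32Mr^2$.

All bounds written with $\lesssim$ below are deterministic on $\Omega_0$, so they define events to which Lemmas 2 and 3 apply. For $\nu>2$, the odd terms cancel in Taylor's formula, which gives

$$\big|f(y+w)+f(y-w)-2f(y)-w^{\mathsf T}\nabla^2f(y)w\big|\le2M\|w\|^\nu\qquad(y\pm w\in\mathcal X).\tag{8}$$

**Step 1: steep coordinates.** For $z\in Z_r$ put $v=\nabla f(z)$ and

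$$I=\{i:10r\le z_i\le1-10r\},\qquad G=\{i:|v_i|\le1000\,dMr\}.$$

Let $x,x'$ be a pair at $z$, and let $i\notin G$. Within $5r$ of $z$, the ratio $\partial_if/v_i$ lies in $[1/2,3/2]$. Both $x$ and $x'$ must then lie within distance $2\epsilon/|v_i|<r/(10d)$ of the facet of $\mathcal X$ towards which $f$ increases in coordinate $i$. Otherwise, a move towards that facet would gain more than $\epsilon$. In particular $i\notin I$, and so $I\subset G$.

Project $[x,x']$ onto all these facets, obtaining a segment $[\bar x,\bar x']$. The projection moves each point by at most $r/10$, and increases $f$ by an amount in $[0,3d\epsilon]$. Thus $\bar x$ and $\bar x'$ are $\epsilon$-optimal, and

$$\bar x'-\bar x\in\mathbb R^G,\qquad0.8r\le\|\bar x'-\bar x\|\le2r,\qquad\max_{[x,x']}\Delta\le\max_{[\bar x,\bar x']}\Delta+3d\epsilon.\tag{9}$$

**Step 2: a first count.** Let $s=|G\setminus I|$. By (9) and Lemma 2(b), the probability that $\Omega_0$ holds and $z$ is occupied with a prescribed set $G$ is $\lesssim\epsilon r^{|G|-2}$. At most $Cr^{-|I|}$ grid points have a prescribed set $I$. Therefore

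$$\mathbb E\big[\#\{\text{occupied }z\text{ with a given value of }s\}\,\mathbb 1_{\Omega_0}\big]\lesssim\epsilon r^{s-2}.\tag{10}$$

In particular, any collection of occupied points meets the size bound of group 1. Points with $s\ge2$ go in group 2.

If $\nu=2$, linear interpolation gives $W_z\le2\epsilon+Mr^2\lesssim r^2$. By (10), all remaining points can then go in group 3. We assume $\nu>2$ for the rest of the proof, and put

$$\varphi(\theta)=\Delta\big(\bar x+\theta(\bar x'-\bar x)\big).$$

Then $\varphi\ge0$ wherever it is defined, and $\varphi(0),\varphi(1)\le\epsilon$.

**Step 3: the case $s=0$.** Here $G=I$. The segment lies in a face $F$ of $\mathcal X$ of dimension $m=|I|\ge1$, whose free coordinates are $I$. It can be extended in both directions, so $\varphi$ is defined on $[-1,2]$.

On this interval $\varphi$ differs from a cubic polynomial by $\lesssim r^\nu$. Every cubic $q$ satisfies

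$$q(-1)+16q(1/2)+q(2)=9q(0)+9q(1).$$

Since $\varphi\ge0$, it follows that $\varphi\lesssim\epsilon+r^\nu$ at these five nodes, and hence on all of $[-1,2]$. By (9), $W_z\lesssim\epsilon+r^\nu$.

If $r^\nu\le\epsilon$, put these points in group 1. Otherwise put them in group 3. In that case we must improve (10) by a factor $r^{\nu-2}$.

Let $\varrho=r^{\nu/2}$ and $y\in[\bar x,\bar x']$, so that $\Delta(y)\lesssim\varrho^2$. A move of length $\varrho$ in a coordinate $i\in I$ gains at most $\Delta(y)$, so $|\partial_if(y)|\lesssim\varrho$.

Applying (8) with $w\in\mathbb R^I$ of length $r$ gives $\lambda_I(\nabla^2f(y))\lesssim r^{\nu-2}$. Applying it with $w=\bar x'-\bar x$, for which $y\pm w$ lie on the extended segment, gives $-\lambda_I(\nabla^2f(y))\lesssim r^{\nu-2}$. Thus

$$|\partial_if(y)|\lesssim\varrho\quad(i\in I),\qquad|\lambda_I(\nabla^2f(y))|\lesssim r^{\nu-2}.\tag{11}$$

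Over a distance $\varrho$, the gradient changes by at most $M\varrho$. The Hessian changes by at most $M\varrho^{\min\{1,\nu-2\}}\le Mr^{\nu-2}$, where we use $\nu\le4$. So (11) holds throughout the tube of radius $\varrho$ about $[\bar x,\bar x']$ in $F$.

Call $y\in F$ a *witness* if it satisfies (11) and the second condition of Lemma 2(b) with $G=I$. Every point of the tube is a witness. By Lemmas 2(b) and 3, a fixed $y\in F$ is a witness with probability

$$\lesssim\frac\epsilon r\,\varrho^{m-1}\,r^{\nu-2}.$$

Choose one tube for each occupied $z$ under consideration. It has $m$-dimensional volume at least $cr\varrho^{m-1}$ and lies within $5r$ of $z$, so each $y$ belongs to at most $C$ tubes. Integrating over $y$ and summing over the faces of $\mathcal X$, the expected number of these $z$ is

$$\lesssim\frac{(\epsilon/r)\,\varrho^{m-1}r^{\nu-2}}{r\varrho^{m-1}}=\epsilon r^{\nu-4}.$$

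**Step 4: the case $s=1$.** Exactly one coordinate in $G$ is close to a facet. Label the endpoints so that $\bar x'$ is at least as far from that facet as $\bar x$. Then $\varphi$ is defined on $[0,2]$.

Let $\nu'=\min\{\nu,3\}$. On $[0,2]$, $\varphi$ differs from a quadratic polynomial by $\lesssim r^{\nu'}$. Every quadratic $q$ satisfies

$$8q(1/2)+q(2)=3q(0)+6q(1).$$

As in Step 3, we get $\varphi\lesssim\epsilon+r^{\nu'}$ on $[0,2]$, and $W_z\lesssim\epsilon+r^{\nu'}$.

If $r^{\nu'}\le\epsilon$, put these points in group 1. If $r^{\nu'}>\epsilon$ and $\nu\le3$, put them in group 3, since (10) bounds their expected number by $\lesssim\epsilon/r\le\epsilon r^{\nu-4}$.

There remains the case $\nu>3$ and $\epsilon<r^3$. We claim that

$$|\lambda_G(\nabla^2f(z))|\lesssim r,\qquad\text{or}\qquad I\ne\emptyset\ \text{ and }\ |\lambda_I(\nabla^2f(z))|\lesssim r.\tag{12}$$

The Hessian is $M$-Lipschitz, so it suffices to prove this for $H=\nabla^2f(y)$, where $y$ is the midpoint of $[\bar x,\bar x']$. Let $u$ be the unit vector along this segment.

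For $w\in\mathbb R^I$ and $\|w\|^2+\theta^2=r^2/16$, both points $y\pm(w+\theta u)$ lie in $\mathcal X$. Also $\Delta\lesssim r^3$ on the segment. By (8) and homogeneity, there is a deterministic $\eta$ with $0<\eta\lesssim r$ such that $u^{\mathsf T}Hu\ge-\eta$ and

$$\mathcal Q(w,\theta):=\eta(\|w\|^2+\theta^2)-(w+\theta u)^{\mathsf T}H(w+\theta u)\ge0\qquad\text{for all }w\in\mathbb R^I,\ \theta\in\mathbb R .$$

In particular, $\lambda_I(H)\le\eta$ if $I\ne\emptyset$. If also $\lambda_I(H)\ge-13\eta$, then (12) holds.

Otherwise, including when $I=\emptyset$, we have $\mathcal Q(w,0)\ge14\eta\|w\|^2$ and $u\notin\mathbb R^I$. As $\mathcal Q$ is positive semidefinite,

$$\mathcal Q(w,\theta)\ge\tfrac12\mathcal Q(w,0)-\mathcal Q(0,\theta)\ge7\eta\|w\|^2-2\eta\theta^2 .$$

Using $\theta^2\le2\|w+\theta u\|^2+2\|w\|^2$, we obtain

$$(w+\theta u)^{\mathsf T}H(w+\theta u)\le3\eta\theta^2-6\eta\|w\|^2\le6\eta\|w+\theta u\|^2 .$$

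The vectors $w+\theta u$ exhaust $\mathbb R^G$, so $-\eta\le\lambda_G(H)\le6\eta$. This proves (12).

By Lemma 3, for fixed $I$ and $G$ the event (12) has probability $\lesssim r$. Using it as $\mathcal H$ in Lemma 2(b) improves (10) by a factor $r$. The expected number of these points is therefore $\lesssim\epsilon$, and they go in group 2. All occupied points have now been assigned. □
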